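# Exact Limits of Inhibition for Linear Interacting Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear Bernoulli or Hawkes process, the conditional rate of an event is a baseline plus a sum of contributions from past events. We determine which negative contributions are possible when the rate must be nonnegative only on the histories that the process can produce. For a Bernoulli process at one location, with no event ever certain, the answer is the usual polyhedron and exactly two further families. For networks in discrete time, the question is coNP-hard. In the fine-grid limit it has a complete answer, for any finite network and any locally integrable kernels: every linear process is a branching process, and inhibition arises only through the consumption of integer-valued tokens. This extends the Hawkes–Oakes representation to signed kernels. In particular, a univariate linear Hawkes process with baseline $\mu>0$ and integrable kernel $h$ exists if and only if $h\ge0$ or $h=-(\mu/m)\mathbf 1_{(0,\tau]}$ for a positive integer $m$.

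## I. Introduction

Events recorded on a network can suppress later events as well as trigger them. A neuron falls silent after a spike, and it may silence its neighbors too. Linear models of such data are attractive because least squares and maximum likelihood are then convex problems. Inhibition is awkward in these models, since a sum of negative terms may drive a rate below zero.

The linear Hawkes process [2] is therefore normally defined with nonnegative kernels, in which case it is a branching process [3]. Signed kernels are handled by applying a nonlinear function, such as the positive part, to the linear expression [4]. The usual branching representation is then unavailable [5], and stability is difficult to characterize [6], [7]. Another practice is to keep the linear equations as an approximation when negative values are rare [8].

Juditsky, Nemirovski, Xie and Xie [1] take a different route. Their Bernoulli process lives on a space-time grid, is exactly linear, and allows negative coefficients. Its parameters are confined to the polytope $\mathcal B$ on which probabilities are valid for every history. This bounds total inhibition by the baseline probability of one cell, which tends to zero as the time step shrinks. Thus no inhibition allowed by $\mathcal B$ survives refinement of the grid.

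However, an inhibited process need not produce every history. A counter that is dead for $d$ steps after each event has conditional probability $b(1-\omega_{t-1}-\dots-\omega_{t-d})$, where $\omega_t$ is the event indicator. This expression is linear and never negative along a trajectory, although its coefficients are far outside $\mathcal B$. We therefore ask: *which linear processes with negative interactions exist?*

In this paper we answer the question for one location in discrete time (Theorem 1) and for all finite networks in continuous time (Theorem 3). For networks in discrete time, we show that no efficiently checkable answer exists unless P = NP (Theorem 2). The classification has concrete consequences. With fading memory, a feedback loop can contain inhibition only inside an autonomous dead-time system (Theorem 4). In continuous space, self-inhibition cannot decay with distance (Theorem 5). These results concern exact linearity. They do not quantify how often the positive part acts in other models.

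The closest earlier work that we know is that of Krühner and Larsson [9] on affine Markov processes with compact state space. They repeat a jump until its rate vanishes to obtain integer-valued "jump counters," and they classify such processes in dimensions one and two. Steps 2 and 4 of our main proof adapt that idea (compare their Lemma 4.2 and Proposition 4.5). Here the memory is arbitrary, there is no compactness or continuity, and the resulting conditions are necessary and sufficient in every dimension. Dead-time counters and linear birth–death processes are classical examples. What appears to be new is the description of all examples.

The paper is organized as follows. Section II treats Bernoulli processes and their estimation. Section III gives the classification in the fine-grid limit, and Section IV derives its consequences. Three measure-theoretic lemmas are proved in the Appendix.

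## II. Inhibition in linear Bernoulli processes

### A. Model

A *type* is a pair (location, category), and the types are numbered $1,\dots,K$. A *history* is a finite set $H$ of events $(t_i,k_i)$ with integer times, having at most one event per location at each time. Given the past $H$, an event of type $k$ occurs at time $t$ with probability
$$
p_k(t\mid H)=\beta_k+\sum_{i:\,t_i<t}\beta^{\,t-t_i}_{k k_i}, \tag{1}
$$
where $\beta^s_{k\ell}=0$ for lags $s>d$. Locations are conditionally independent, and the process starts from an empty past. This is the linear model of [1], with the contributions of empty cells absorbed into $\beta_k$. Every $\beta\in\mathcal B$ satisfies
$$
\sum_s\max(-\beta^s_{k\ell},0)\le\beta_k\qquad\text{for all }k,\ell. \tag{2}
$$

Call $H$ *possible* if $p_{k_i}(t_i\mid H)>0$ for every $i$. Call $\beta$ *admissible* if $p_k(t\mid H)\ge0$ for all $k$, all $t$ and all possible $H$.

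We consider processes in which *no event is certain*: at every location, the conditional probability of no event is always positive. Up to a time shift, the histories of positive probability are then exactly the possible ones, so $\beta$ is admissible. Conversely, admissibility is invariant under positive scaling, and every admissible $\beta$ defines such a process after multiplication by a small constant.

### B. Single-state model at one location

Let $K=1$, and write $b=\beta_1$ and $\beta^s=\beta^s_{11}$.

**Theorem 1** (One location). *Let $b>0$. Then $\beta$ is admissible if and only if one of the following holds.*

*(A) $b+\sum_s\min(\beta^s,0)\ge0$.*

*(B) For some integers $q,m\ge1$,*
$$\beta^q+\beta^{2q}+\dots+\beta^{mq}=-b,\qquad \max_{j\le m}\beta^{jq}\le\beta^{(m+1)q}<0,$$
*and all other coefficients vanish.*

*(C) For some integers $q\ge1$ and $n>m\ge1$,*
$$\beta^q=\beta^{2q}=\dots=\beta^{nq}=-b/m\le\beta^{(n+1)q},$$
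*and all other coefficients vanish.*

Condition (A) is the lower constraint of [1]. For $q=1$, family (B) forbids runs of $m+1$ events, and family (C) allows at most $m$ events in any $n+1$ consecutive steps.

*Proof. Sufficiency.* Case (A) is clear. In the other cases the residue classes modulo $q$ do not interact, so take $q=1$.

In (B), a run of exactly $m$ events is followed by probability zero. Hence no possible history has a run of $m+1$. Some lag $j\le m+1$ is therefore always empty, and $p\ge\beta^{m+1}-\beta^j\ge0$.

In (C), suppose that every window of length $n+1$ so far holds at most $m$ events. Then $p\ge0$. If the last $n$ steps hold $m$ events, lag $n+1$ is empty and $p=0$. So the property persists.

*Necessity.* Suppose that $\beta$ is admissible and (A) fails. Put $S=\{s:\beta^s<0\}$ and $\beta(T)=\sum_{s\in T}\beta^s$. Let $m$ be the least size of a set of lags $T$ with $b+\beta(T)\le0$.

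An event with fewer than $m$ predecessors has positive probability. Thus all histories with at most $m$ events are possible, and $b+\beta(T)\ge0$ whenever $|T|\le m$. In particular, $|S|\ge m+1$.

Call $T$ *blocking* if $|T|=m$ and $b+\beta(T)=0$. The blocking sets are the $m$-sets that minimize $\beta(T)$, and they lie in $S$ by minimality of $m$. Let $-c$ be the $m$-th smallest coefficient, and put
$$V=\{s:\beta^s\le-c\},\qquad V_0=\{s:\beta^s<-c\}.$$
Then $|V_0|<m$, and the blocking sets are exactly the $m$-sets between $V_0$ and $V$.

Call $U$ *critical* if it consists of a blocking set and one more element of $S$. The history $-U$ gives a negative value at time $0$, so it is not possible. Only its last event can fail to have positive probability. Consequently,
$$
\{u-\min U:\ u\in U,\ u>\min U\}\ \text{ is blocking for every critical }U. \tag{3}
$$

*The negative coefficients.* Let $q=\min S$. Two elements of $S$ lie in a common critical set whenever one of them is in $V$. If $q\notin V$, then (3), applied to a critical set containing $q$ and $\min V$, gives $\min V-q\in V$, which is absurd. So $q\in V$, and (3) gives $u-q\in V$ for all $u\in S\setminus\{q\}$. Hence, for some $r\ge m+1$,
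$$S=\{q,2q,\dots,rq\},\qquad\{q,\dots,(r-1)q\}\subset V.$$

If $r=m+1$, then $S$ is critical, and $\{q,\dots,mq\}$ is blocking by (3).

If $r\ge m+2$, then $V_0$ is empty. Indeed, suppose $u=\max V_0$. Since $|V|\ge m+1$ and $|S|\ge m+2$, some critical set contains $q$ and avoids $u+q$. By (3), some blocking set avoids $u$, a contradiction. Thus $\beta^{jq}=-b/m\le\beta^{rq}$ for $j<r$, and $\{q,\dots,mq\}$ is again blocking.

When no coefficient is positive, these two cases give (B) and (C), respectively.

*The positive coefficients.* Let $z$ be the largest lag with $\beta^z>0$ in some residue class modulo $q$. For the history $H=\{-z\}\cup\{-mq,\dots,-q,0\}$,
$$p(0\mid H)=\beta^z>0,\qquad p(q\mid H)=\beta^{(m+1)q}+\beta^{z+q}<0.$$
So $H$ is not possible, and the failure must occur at its $(m+1)$-st event. The lags from that event to its predecessors form a blocking set, so they are multiples of $q$. It follows that $q$ divides $z$, and hence $z>rq$.

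The event in question is therefore $-q$, and $z-q\in V$. This forces $z=(r+1)q$ and $rq\in V$. Thus $\beta^{(r+1)q}$ is the only positive coefficient, and (C) holds with $n=r$ provided that $V_0$ is empty.

It remains to exclude $r=m+1$ with $V_0\neq\emptyset$. We may take $q=1$. Choose $j\in V_0$ and start from the possible history $\{-m-1,\dots,-1\}\setminus\{-j\}$. Add an event at time $0$, which has probability $\beta^{m+1}-\beta^j>0$. Then add events at times $i=1,\dots,m+1-j$, which have probabilities
$$\beta^{m+1}-\beta^{j+i}+\beta^{m+2}>0.$$
At the next step the value of (1) is $\beta^{m+1}<0$, a contradiction. $\square$

### C. Least Squares estimation

Estimates confined to $\mathcal B$ are inconsistent on (B) and (C). For the dead-time counter, the $\ell_1$-distance from $\beta$ to $\mathcal B$ is at least $(d-1)b$, while $\|\beta\|_1=(d+1)b$.

Theorem 1 repairs this at polynomial cost. The closures of (A), (B) and (C), intersected with $[0,1]\times[-1,1]^d$, form a union $\mathcal X$ of $O(d^2)$ polytopes. The Least Squares estimate $\hat\beta$ over $\mathcal X$ can thus be found by solving $O(d^2)$ convex quadratic programs.

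**Corollary 1.** *For every process with $K=1$, $b>0$ and no certain event, the estimate based on $N$ observations satisfies $\|\hat\beta-\beta\|=O_P(N^{-1/2})$.*

*Proof.* By Theorem 1, $\beta\in\mathcal X$. Put $X_t=(1,\omega_{t-1},\dots,\omega_{t-d})^T$ and
$$A_N=\frac1N\sum_tX_tX_t^T,\qquad F_N=\frac1N\sum_tX_t(X_t^T\beta-\omega_t).$$
Comparing the objective at $\hat\beta$ and $\beta$ gives $\delta^TA_N\delta\le2\|F_N\|_\infty\|\delta\|_1$ for $\delta=\hat\beta-\beta$. As in [1], $F_N$ is an average of bounded martingale differences, so $F_N=O_P(N^{-1/2})$.

The reachable windows form a finite irreducible Markov chain, since each leads to the empty window. They include every window with exactly one event. Hence $A_N$ converges to a positive definite matrix. $\square$

### D. Networks

**Theorem 2** (Hardness). *Deciding admissibility is coNP-hard, even with $d=2$, one category per location, and positive baselines.*

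*Proof.* Take a graph with edge set $E$ and an integer $r\ge1$. Use one location for each vertex $v$, one for each edge $e=\{u,v\}$, and one more, denoted $*$. Up to a common scale, set
$$
p_v=1,\qquad p_e=2-\omega_{t-1,u}-\omega_{t-1,v},\qquad p_*=|E|+r-\sum_v\omega_{t-2,v}-\sum_e\omega_{t-1,e}.
$$
Only $p_*$ can be negative. Any vertex set $I$ can fire at time $t-2$, and the edges that can then fire at time $t-1$ are those not contained in $I$. If $e(I)$ counts the edges inside $I$, the minimum of $p_*$ over possible histories is $r-\max_I(|I|-e(I))$.

This maximum equals the independence number, because deleting one endpoint of each edge inside $I$ leaves an independent set. Deciding whether that number is at most $r$ is coNP-complete [10]. $\square$

## III. The fine-grid limit

On a fine grid, many events can occur at almost the same time. This creates a rigidity that is absent from Theorem 2.

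### A. Continuous-time model

Let $\mu\in\mathbb R_+^K$, and let $h=[h_{k\ell}]$ be a real Borel matrix function on $(0,\infty)$, integrable on bounded intervals. For a finite history with distinct real times, put
$$
\lambda_k(t\mid H)=\mu_k+\sum_{i:\,t_i<t}h_{kk_i}(t-t_i). \tag{4}
$$
As before, $H$ is *possible* if $\lambda_{k_i}(t_i\mid H)>0$ for all $i$. A *violation* is a possible history together with a later time $t$ and a type $k$ such that $\lambda_k(t\mid H)<0$. We call $(\mu,h)$ *admissible* if, for each sequence of types, the time vectors of violations form a Lebesgue-null set.

To interpret this definition, consider the process with intensities $\lambda_k^+=\max(\lambda_k,0)$, started from an empty past at time $0$. Its history on $(0,t)$ has density
$$
\prod_i\lambda^+_{k_i}(t_i\mid H)\,\exp\Big(-\int_0^t\sum_k\lambda_k^+(u\mid H)\,du\Big), \tag{5}
$$
which is positive exactly when $H$ is possible. Admissibility therefore means that a process with intensity exactly (4) exists.

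A type is *active* if it occurs with positive probability. All types are active when all baselines are positive. Inactive types can be deleted without changing the process.

**Lemma 1.** *The pair $(\mu,h)$ is admissible in each of the following situations.*

*(a) Along a sequence $\Delta\to0$ there are admissible Bernoulli parameters, with arbitrary memory depths, such that $\beta_k/\Delta\to\mu_k$ and the functions $s\mapsto\beta_{k\ell}^{\lceil s/\Delta\rceil}/\Delta$ converge to $h_{k\ell}$ in $L^1$ on bounded intervals.*

*(b) The kernel $h$ is integrable on $(0,\infty)$, and some stationary process with finite rate and no simultaneous events has conditional intensity (4), summed over its entire past.*

If the parameters in (a) lie in $\mathcal B$, then (2) forces $h\ge0$. We now describe everything that is possible without that restriction.

### B. Token systems

A *token system* divides the types into *free* types and disjoint *pools* $G$. It has the following data.

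- Each pool has an integer $m_G\ge0$, and each type $k$ in a pool has a rate $c_k>0$.
- Each pool $G$ and type $\ell$ have a multiset of delays $D_{G\ell}\subset[0,\infty)$, finite on bounded intervals, with $0\notin D_{G\ell}$ if $\ell\in G$.
- Each free type $k$ has kernels $g_{k\ell}\ge0$ and nondecreasing functions $w_{kG}:\mathbb R\to[0,\infty)$ that vanish on $(-\infty,0]$.

The system *generates* $(\mu,h)$ if, for all $\ell$ and almost all $s>0$, each type $k\in G$ satisfies
$$
\mu_k=c_km_G,\qquad h_{k\ell}(s)=c_k\big(\#\{u\in D_{G\ell}:u<s\}-\mathbf 1\{\ell\in G\}\big), \tag{6}
$$
and each free type $k$ satisfies
$$
\begin{aligned}
\mu_k&\ge\sum_Gm_Gw_{kG}(s),\\
h_{k\ell}(s)&=g_{k\ell}(s)+\sum_G\Big[\sum_{u\in D_{G\ell}}w_{kG}(s-u)-\mathbf 1\{\ell\in G\}\,w_{kG}(s)\Big].
\end{aligned} \tag{7}
$$

In words, pool $G$ starts with $m_G$ tokens. An event of type $\ell$ sends a token to $G$ after each delay in $D_{G\ell}$. Each token present in $G$ produces an event of type $k\in G$ at rate $c_k$, and that event consumes it. By (7), the arrival of a token excites a free type $k$ through $w_{kG}$, and its consumption withdraws the excitation.

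**Theorem 3** (Classification). *Assume that all types are active. Then $(\mu,h)$ is admissible if and only if it is generated by a token system.*

### C. Preliminaries on bursts of events

Let $R\subset(0,\infty)$ be the set of Lebesgue points of $h$. It has full measure. A tuple of distinct times is *regular* if all its positive differences lie in $R$. Almost every tuple is regular.

**Lemma 2** (Perturbation). *Let $t_1,\dots,t_n$ be real numbers and $\epsilon>0$. There is a set of positive measure of regular tuples $(t_i')$ such that $|t_i'-t_i|<\epsilon$ for all $i$, and $\|h(t'_j-t'_i)-h(t_j-t_i)\|<\epsilon$ whenever $t_j-t_i\in R$.*

Let $\mathcal V$ be the set of limits of $h(\delta)$ in $[-\infty,\infty]^{K\times K}$ along sequences $\delta\downarrow0$ in $R$. It is nonempty by compactness. The next lemma lets us treat a rapid burst as several events at one instant.

**Lemma 3** (Bursts). *Let $(\mu,h)$ be admissible. Fix $v\in\mathcal V$ and set $h(0)=v$. Consider pairs $(t_i,k_i)$ with $t_1\le\dots\le t_{n+1}$ and $t_j-t_i\in R\cup\{0\}$ for $i<j$. Suppose that, among the first $n$ pairs, equal times carry equal types. Put*
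$$\Lambda_j=\mu_{k_j}+\sum_{i<j}h_{k_jk_i}(t_j-t_i).$$
*If $\Lambda_1,\dots,\Lambda_n>0$, then $\Lambda_{n+1}\ge0$.*

A *state* is a pair $(H,t)$ in which $H$ is possible, $t$ is later than $H$, and the times of $H$ together with $t$ are regular. For admissible $(\mu,h)$, all intensities in a state are nonnegative.

More generally, suppose that $\lambda_\ell(t\mid H)+jv_{\ell\ell}>0$ for $0\le j<r$, with the convention $0\cdot\infty=0$. Adding $r$ copies of $(t,\ell)$ and applying Lemma 3 gives, for every $k$,
$$\lambda_k(t\mid H)+r\,v_{k\ell}\ge0, \tag{8}$$
$$\lambda_k(t'\mid H)+r\,h_{k\ell}(t'-t)\ge0. \tag{9}$$
Here $t'>t$ is any time that keeps the tuple regular.

### D. Proof of Theorem 3

*Sufficiency.* Shift a possible history so that its times are positive. By (6), for $k\in G$ we have $\lambda_k=c_kZ_G$, where $Z_G$ is the number of tokens received by $G$ minus the number consumed. This integer decreases only by one, and only when it is positive. So it stays nonnegative, and each event in a pool can be matched with a token present at that time.

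Let token $j$ belong to pool $G_j$, arrive at time $\alpha_j$, and be consumed at time $\zeta_j\in(\alpha_j,\infty]$. Initial tokens have $\alpha_j=0$. For free $k$, summing (7) over the events gives, almost everywhere,
$$
\lambda_k(t\mid H)=\nu_k(t)+\sum_{t_i<t}g_{kk_i}(t-t_i)+\sum_j\big[w_{kG_j}(t-\alpha_j)-w_{kG_j}(t-\zeta_j)\big], \tag{10}
$$
where $\nu_k(t)=\mu_k-\sum_Gm_Gw_{kG}(t)$. Every term is nonnegative.

*Necessity.* Since each type $\ell$ is active, there is a state $(H_\ell,t_\ell)$ with $\lambda_\ell(t_\ell\mid H_\ell)>0$. Put $H_\ell^+=H_\ell\cup\{(t_\ell,\ell)\}$. For almost every $s>0$, both $(H_\ell,t_\ell+s)$ and $(H_\ell^+,t_\ell+s)$ are states, and
$$
h_{k\ell}(s)=\lambda_k(t_\ell+s\mid H_\ell^+)-\lambda_k(t_\ell+s\mid H_\ell). \tag{11}
$$
Declare $\ell$ *free* if $v_{\ell\ell}\ge0$ for some $v\in\mathcal V$, and *limited* otherwise.

**Step 1. Free types do not inhibit.** If $\ell$ is free, (9) holds at $(H_\ell,t_\ell)$ for every $r$. Letting $r\to\infty$ gives $h_{k\ell}\ge0$ almost everywhere, for all $k$.

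**Step 2. Limited types have quantized intensities.** Let $k$ be limited. Take $v\in\mathcal V$ and put $c=-v_{kk}>0$. Inequality (8) at $(H_k,t_k)$, with $r=1$, shows that $c<\infty$.

In any state, apply (8) with $\ell=k$ and $r=\lceil\lambda_k/c\rceil$. It shows that
$$Z_k:=\lambda_k/c\in\{0,1,2,\dots\}.$$
In particular, $\mu_k/c$ is an integer. By (11), $h_{k\ell}\in c\mathbb Z$ almost everywhere, and hence on $R$.

If another element of $\mathcal V$ gives the value $c'$, then $c$ and $c'$ are integer multiples of each other. So $c=c_k$ is unique. Since $h_{kk}$ takes values in $c_k\mathbb Z$, it follows that $h_{kk}=-c_k$ on $R\cap(0,\tau)$ for some $\tau>0$.

**Step 3. The kernels into a limited type are nondecreasing.** Apply (9) with $\ell=k$ and $r=Z_k(t\mid H)$. For regular tuples, this gives
$$
Z_k(t'\mid H)\ge Z_k(t\mid H)\qquad\text{if }0<t'-t<\tau. \tag{12}
$$
For a fixed regular possible $H$, (12) holds for almost every such pair of later times. Mollifying shows that, after $H$, the function $Z_k(\cdot\mid H)$ agrees almost everywhere with a nondecreasing function. Its values are nonnegative integers.

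By (11), each $h_{k\ell}$ thus agrees almost everywhere with a step function having finitely many jumps on bounded intervals. We replace it by the left-continuous version. This changes no value on $R$, and $R$ contains no jump point.

Suppose that $h_{k\ell}$ jumps down at some $s_0>0$. By Lemma 2 we can perturb $H_\ell^+$, keeping it regular and possible, so that no other term of $\lambda_k(\cdot\mid H_\ell^+)$ jumps at $t_\ell+s_0$. Then $Z_k(\cdot\mid H_\ell^+)$ jumps down, a contradiction. Hence $h_{k\ell}$ is nondecreasing.

**Step 4. Limited types form pools.** Let $k$ be limited, and suppose that $h_{k\ell}(0+)=-ac_k$ with an integer $a\ge1$. By Step 1, $\ell$ is limited, so $h_{\ell k}(0+)=-a'c_\ell$ for some integer $a'$. Inequality (8) with $r=Z_\ell$ gives
$$Z_k\ge aZ_\ell\quad\text{in every state}. \tag{13}$$

Start from a state with $Z_\ell\ge1$, and append $Z_k$ events of type $k$ at regular times very close to the present. The kernels into $k$ and $\ell$ are locally constant at all lags involved. We thus reach a state with new values $Z'_k=0$ and $Z'_\ell=Z_\ell-a'Z_k$.

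By (13), $Z_\ell'=0$. Hence $a'\ge1$ and $Z_\ell=a'Z_k\ge aa'Z_\ell$, which forces $a=a'=1$. We may now exchange $k$ and $\ell$ in (13), so $Z_k=Z_\ell$ in every state. By (11),
$$(\mu_k,h_{k1},\dots,h_{kK})/c_k=(\mu_\ell,h_{\ell1},\dots,h_{\ell K})/c_\ell .$$

Define the pools as the classes of limited types with equal normalized rows. For $k\in G$, the function $h_{k\ell}/c_k$ is nondecreasing and integer-valued. It starts at $-1$ if $\ell\in G$, and at a nonnegative value otherwise. This is (6).

**Step 5. The kernels into a free type.** Fix a free $k$. We construct $w_G=w_{kG}$ as a value function in the sense of dynamic programming. It is the largest reduction of $\lambda_k(t)$ that can be obtained from a token arriving in $G$ at time $t-s$.

A *$(G,s)$-plan* is a finite tree defined recursively. It is either empty, or it consists of:

- a pair $(\ell,\sigma)$ with $\ell\in G$ and $\sigma\in R\cap(0,s)$, representing an event of type $\ell$ at time $t-\sigma$;
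- a $(G',\sigma-u)$-plan for each pool $G'$ and each $u\in D_{G'\ell}$ with $u<\sigma$.

The *value* of a plan is the sum of $-h_{k\ell}(\sigma)$ over its pairs. Let $w_G(s)\in[0,\infty]$ be the supremum of the values of $(G,s)$-plans, with $w_G(s)=0$ for $s\le0$. Put
$$W_\ell(s)=\sum_G\sum_{u\in D_{G\ell}}w_G(s-u).$$
The function $w_G$ is nondecreasing, and the recursion gives
$$
w_G(s)\ge W_\ell(\sigma)-h_{k\ell}(\sigma)\qquad(\ell\in G,\ \sigma\in R,\ \sigma<s). \tag{14}
$$

Take any type $\ell$ and any $s$ such that $(H_\ell^+,t)$ is a state, where $t=t_\ell+s$. For each $G$ and each $u\in D_{G\ell}$ with $u<s$, choose a $(G,s-u)$-plan. Let $y$ be their total value, and append all the planned events to $H_\ell^+$.

Each planned event has its own token, sent by $(t_\ell,\ell)$ or by another planned event, and arriving strictly earlier. The count of all other tokens in each pool is nonnegative just after $t_\ell$ and does not decrease afterwards. So the enlarged history is possible.

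By Lemma 2, an arbitrarily small perturbation makes the whole tuple regular. It preserves the strict inequalities just used and changes the terms of $\lambda_k(t)$ arbitrarily little. Lemma 3 therefore gives
$$\lambda_k(t\mid H_\ell)+h_{k\ell}(s)-y\ge0.$$
Thus $W_\ell(s)<\infty$ for almost every $s$. The same argument, applied to plans for the initial tokens, gives
$$\sum_{G:\,m_G>0}m_Gw_G(s)\le\mu_k\quad\text{for all }s.$$
Since all types are active, each pool has $m_G>0$ or some nonempty $D_{G\ell}$. Hence every $w_G$ is finite.

If $\ell$ is free, choose $v\in\mathcal V$ with $v_{\ell\ell}\ge0$. In the perturbed history, take $r$ copies of $(t_\ell,\ell)$ and $r$ copies of every planned event. The copies of $(t_\ell,\ell)$ have positive intensity by the choice of $v$, and each planned copy again has its own token. Lemma 3 now gives
$$\lambda_k(t\mid H_\ell)+r\,\big(h_{k\ell}(s)-y\big)\ge0\quad\text{for all }r.$$
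Letting $r\to\infty$ and optimizing over plans, we obtain $g_{k\ell}:=h_{k\ell}-W_\ell\ge0$ almost everywhere.

If $\ell\in G$, let $s\downarrow\sigma$ in (14) at the continuity points of $w_G$. This gives $g_{k\ell}:=h_{k\ell}-W_\ell+w_G\ge0$ almost everywhere. We have proved (7). $\square$

### E. Branching representation

**Corollary 2.** *Under the assumption of Theorem 3, every process with intensity (4) has the law of the following branching process, in which all individuals reproduce independently.*

1. *The ancestors are $m_G$ tokens in each pool and Poisson events of each free type $k$, with intensity $\nu_k$.*
2. *An event $(t,\ell)$ begets tokens of pool $G$ at the times $t+D_{G\ell}$. It also begets Poisson events of each free type $k$, with intensity $g_{k\ell}(\cdot-t)$.*
3. *A token of pool $G$ born at $\alpha$ dies at $\zeta$, after an exponential time of rate $c_G=\sum_{\ell\in G}c_\ell$. Its death is an event of type $\ell\in G$ with probability $c_\ell/c_G$. It also begets Poisson events of each free type $k$, with intensity $w_{kG}(\cdot-\alpha)-w_{kG}(\cdot-\zeta)$.*

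*Proof.* Before time $\zeta$, the last intensity does not depend on $\zeta$. So in the filtration that records the genealogy as it unfolds, the event intensities are $c_kZ_G$ and (10). These equal (4), which depends only on the observed events. They are therefore also the intensities in the observed filtration, and they determine the law through (5). $\square$

With no pools, this is the Hawkes–Oakes representation [3].

## IV. Consequences for modeling

### A. Fading memory

Draw a link $\ell\to k$ when $h_{k\ell}$ is not almost everywhere zero. Call the link *inhibitory* if $h_{k\ell}<0$ on a set of positive measure.

**Theorem 4** (Integrable kernels). *Let $(\mu,h)$ be admissible, with all types active and $h$ integrable on $(0,\infty)$. Then there are dead times $\tau_\ell>0$ such that, for $k\in G$ and almost everywhere,*
$$h_{k\ell}=-c_k\mathbf 1_{(0,\tau_\ell]}\quad(\ell\in G),\qquad h_{k\ell}=0\quad(\ell\notin G).$$
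*Consequently:*

*(a) Every directed cycle containing an inhibitory link lies inside one pool.*

*(b) If the diagonal kernels $h_{kk}$ are continuous on $(0,\infty)$, then $h\ge0$ almost everywhere.*

*(c) For $K=1$ and $\mu>0$, the admissible integrable kernels are exactly $h\ge0$ and $h=-(\mu/m)\mathbf 1_{(0,\tau]}$, with $\tau>0$ and $m$ a positive integer.*

*Proof.* The kernel in (6) is integrable only if $|D_{G\ell}|=\mathbf 1\{\ell\in G\}$. This gives the displayed form. An inhibitory link starts in a pool, and no link enters a pool from outside, which proves (a). Every type in a pool has a discontinuous diagonal kernel, which proves (b). Part (c) is the case of a single free type or a single pool. $\square$

By Lemma 1, these restrictions apply to stationary processes with positive baselines and finite rates. For example, no such process is exactly linear with exponential kernels if even one weight is negative.

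*Remark* [Smooth cross-inhibition]. A pool can inhibit a free type through a smooth kernel. Let type 1 be a pool with $m$ tokens and dead time $\tau$. Let $h_{21}(s)=-ae^{-\gamma s}$ with $a,\gamma>0$, and let $h_{22}=0$. This model is admissible exactly when
$$ma\le\mu_2(1-e^{-\gamma\tau}).$$
For sufficiency, take $w(s)=a\sum_{j\ge0:\,j\tau<s}e^{-\gamma j\tau}$ in (7). For necessity, place groups of $m$ events at spacings slightly larger than $\tau$.

*Remark* [Persistent memory]. Integrability is needed in (a). Let $N_1$ and $N_2$ count births and deaths, with $\lambda_1=\mu+a(N_1-N_2)$ and $\lambda_2=c(N_1-N_2)$. This is a token system, and its inhibitory link $2\to1$ lies on a cycle through a free type.

### B. Continuous space

Now refine the spatial grid as well. Each event has a position $x_i$ in a bounded, open, connected set $\Omega\subset\mathbb R^n$, and
$$\lambda_k(t,x\mid H)=\mu_k+\sum_{t_i<t}h_{kk_i}(t-t_i,\,x-x_i).$$
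Assume that all $\mu_k>0$ and that $h$ is integrable on $(0,T)\times(\Omega-\Omega)$ for every $T$. Admissibility is defined as before, using Lebesgue measure on times and positions.

**Theorem 5** (No local self-inhibition). *In an admissible model, each type $\ell$ satisfies one of the following, up to null sets:*

- *$h_{k\ell}\ge0$ for all $k$;*
- *$h_{\ell\ell}(s,x)$ does not depend on $x\in\Omega-\Omega$, and equals a negative constant for small $s$.*

*Proof.* Lemmas 2 and 3 use only Lebesgue differentiation and continuity of translations. They hold with space-time points in place of times, and with $\mathcal V$ defined by limits at the space-time origin. We may take $H_\ell$ empty and place the added event at any $y\in\Omega$. Step 1 then gives the first alternative for free $\ell$.

For limited $\ell$, Step 2 gives $h_{\ell\ell}=-c_\ell$ almost everywhere on a set $U=(0,\tau)\times\{|x|<\tau\}$. Inequality (12) holds for almost all pairs of points, later than $H$, whose difference lies in $U$. After mollification it holds for all differences in the closure of $U$, including $(0,x)$ and $(0,-x)$.

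Since $\Omega$ is connected, $\lambda_\ell(t,x\mid H)$ does not depend on $x$. Taking $H$ to be one event of type $\ell$ at $y$, we find that $h_{\ell\ell}(s,\cdot)$ is constant on $\Omega-y$. These open sets all contain the origin, and countably many of them cover $\Omega-\Omega$. $\square$

In particular, if the kernels vanish beyond a distance smaller than the diameter of $\Omega$, an exactly linear model has no inhibition at all.

## Appendix

*Proof of Lemma 1.* Suppose that $(\mu,h)$ is not admissible. Then there are a sequence of types, numbers $L,\epsilon>0$, and a set $E\subset(0,L)^{n+1}$ of positive measure on which all the inequalities defining a violation hold with margin $\epsilon$.

(a) Let $h^\Delta$ be the step function in the statement. Round a tuple in $E$ to the grid by $n_i=\lceil t_i/\Delta\rceil$. For small $\Delta$ these integers are distinct, and $\beta^{n_j-n_i}/\Delta$ equals either $h^\Delta(t_j-t_i)$ or $h^\Delta(t_j-t_i-\Delta)$. Along a subsequence, both converge to $h(t_j-t_i)$ for almost every tuple. Some rounded tuple therefore gives a possible history with a negative value of (1), a contradiction.

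(b) Let $\rho(t)=\sum_k\sum_{t_i\le0}|h_{kk_i}(t-t_i)|$ bound the contribution of the events before time $0$. By stationarity, $\mathbf E\rho(t)\le C\int_t^\infty\|h\|$. Thus $\rho$ is almost surely locally integrable, and $\mathbf E\rho(t)\to0$.

For large $T$, with positive probability, the set $\{t\in(0,L):\rho(T+t)\ge\epsilon\}$ has measure less than $|E|/((n+1)L^n)$. A subset of $E$ of positive measure then has all its coordinates outside this set. After a shift by $T$, its elements remain violations when the past is included. Formula (5), applied conditionally on the past, shows that the intensity is negative on a set of times of positive measure, with positive probability. This is a contradiction. $\square$

*Proof of Lemma 2.* Draw the $t_i'$ independently and uniformly from $(t_i-\eta,t_i+\eta)$. The tuple is almost surely regular. If $s=t_j-t_i\in R$, then $t_j'-t_i'$ has density at most $1/(2\eta)$, and
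$$\mathbf E\|h(t_j'-t_i')-h(s)\|\le\frac1{2\eta}\int_{-2\eta}^{2\eta}\|h(s+u)-h(s)\|\,du\longrightarrow0\quad(\eta\to0).$$
Markov's inequality and a union bound finish the proof. $\square$

*Proof of Lemma 3.* Let $\mathcal C_n$ be the closure of the set of arrays $(h(t_j-t_i))_{i<j}$ of increasing regular $n$-tuples, with entries allowed in $[-\infty,\infty]$. To *double* index $i$ of an array, replace it by two consecutive indices. Both inherit the entries between $i$ and the other indices, and the entry between the two is $v$.

We claim that doubling maps $\mathcal C_n$ into $\mathcal C_{n+1}$. By continuity, it suffices to consider the array of a regular tuple. By Lemma 2, there is a bounded set $E$ of positive measure consisting of increasing regular tuples whose arrays are within $\epsilon$ of it.

We use Steinhaus's argument. Translation is continuous in $L^1$, so $E\cap(E-\delta e_i)\ne\emptyset$ for every sufficiently small $\delta$. Choose such a $\delta\in R$ with $h(\delta)$ close to $v$, and a tuple $T$ such that both $T$ and $T+\delta e_i$ lie in $E$. The union of these two tuples is a regular $(n+1)$-tuple whose array is close to the doubled array. This proves the claim.

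By repeated doubling, the array in the lemma belongs to $\mathcal C_{n+1}$. Each $\Lambda_j$ involves at most one entry of $v$, possibly repeated, and its other terms are finite. Hence $\Lambda_j$ is well defined and is the limit of the corresponding sums for the approximating tuples.

If $\Lambda_1,\dots,\Lambda_n>0$ and $\Lambda_{n+1}<0$, some regular tuple is therefore a violation. By Lemma 2, violations then have positive measure, contrary to admissibility. $\square$
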